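\documentclass[a4paper,11pt]{article}

\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}\,}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bI}{\bm{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Rat}[1]{\mathcal{R}_N^{#1}(T)}

\begin{document}

\begin{center}
\Large\textbf{Change Point in Arbitrarily Dependent Panels with Small Fixed Panel Size: Polynomial Ratio Test Statistics}\\[11pt]
\normalsize Claude. Autonomous unpublished manuscript
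\end{center}

\begin{quote}
\textbf{Abstract:} The aim is to detect a common change in the means of $N$ short panels when the dependence within and between the panels is unknown. A class of ratio statistics built from polynomials is introduced. One explicit critical value, which involves only the level and the panel size $T$, is valid for the whole class, for every $N$, and for all stationary log-concave errors and their mixtures. Common factors of any strength are allowed. The known consistency condition on the sum of the breaks is replaced by a condition on their power sums. For independent Gaussian panels and tests that ignore the panel labels, this condition is sharp up to a constant factor for every configuration of breaks. Moreover, every test for independent Gaussian panels with known parameters can be converted into a ratio test of the class. The conversion enlarges the detectable breaks by a factor free of $N$ if $T\geq5$. For $T=3$ and $T=4$, the factor is of order $N^{1/4}$, and this order cannot be lowered.
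\end{quote}

\section{Introduction}\label{sec:intro}
Suppose that $N$ panels are observed at $T$ time points, where $T$ is small, and that the mean of panel $i$ may jump by $\delta_i$ after an unknown common time $\tau$. For independent panels, \citet{PP2015,PP2016} studied ratio and CUSUM statistics, whose null limits depend on the unknown autocorrelations. They proved consistency under the condition
\begin{equation}\label{old}
\frac{1}{\sqrt N}\Big|\sum_{i=1}^N\delta_i\Big|\to\infty,
\end{equation}
with the additional restriction $\tau\leq T-3$ for the ratio statistic. \citet{MPP2018,MPP2020} extended the approach to weakly dependent and non-stationary panels and to all $\tau$. These statistics use only sums over the panels, so they cannot see breaks that cancel.

Other tests for fixed $T$ are due to \citet{Antoch2019}, who bootstrap panel regressions, and to \citet{JWS2023}, who assume serial independence and weak dependence between panels. The test of \citet{GDRG2026} is exact for observations that are iid over time, and handles serial dependence by passing to subsequences. Minimax rates were found by \citet{LGS2021} for Gaussian errors and, up to iterated logarithms, by \citet{LCWY2023} for heavy tails. The procedure of \citet{LGS2021} for an unknown general cross-sectional covariance requires $N=\mathcal{O}(T)$. Strong cross-sectional dependence is treated by \citet{Wu2026} for long series. Size control over all stationary Gaussian errors is studied by \citet{PoPr2018} for regression with a single series.

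We are not aware of a test for short panels that keeps its level under unrestricted dependence in both directions and also attains the detection rates of the independent case. Such tests are constructed here. We replace~\eqref{old} by a sharp condition, and we show that five observations per panel are necessary and sufficient to preserve all detection rates.

\section{Panel Change Point Model}\label{sec:model}
The observations follow
\begin{equation}\label{model}
Y_{i,t}=\mu_i+\delta_i\mathcal{I}\{t>\tau\}+\eps_{i,t},\quad 1\leq i\leq N,\ 1\leq t\leq T,
\end{equation}
with unknown deterministic $\mu,\delta\in\R^N$ and $\tau\in\{1,\ldots,T\}$. The unknown scale is absorbed in the errors. We write $Y_t,\eps_t\in\R^N$ for the cross-sections at time $t$. A distribution is called \emph{log-concave} if it has a log-concave density on the affine hull of its support. Two alternative assumptions on the errors are used.

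\begin{assump}\label{ass:dep}
\normalfont Conditionally on some (possibly constant) random element, the array $[\eps_1,\ldots,\eps_T]$ has a log-concave distribution, and $[\eps_1,\ldots,\eps_{T-1}]$ is distributed as $[\eps_2,\ldots,\eps_T]$.
\end{assump}

No ordering of the panels, mixing condition, or bound on correlations is imposed. Every Gaussian array that is stationary in time is covered, including factor models, clusters, and lagged spillovers. So are stationary linear processes with independent Laplace, logistic, or uniform innovations. The conditioning admits random loadings and volatilities, and hence also multivariate Student panels with infinite variance.

Stationarity alone would not suffice. Let $b$ be a square wave with values $\pm1/2$ and half-period $T-1$, and let $U$ be an independent shift, uniform over one period. Adding $\delta\, b(t+U)$ to stationary errors preserves stationarity, but it produces exactly one break $\pm\delta$ in the sample.

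\begin{assump}\label{ass:iid}
\normalfont For a given $d\in\{1,2,4,6,\ldots,\infty\}$, the vectors $[\eps_{i,1},\ldots,\eps_{i,T}]^\top$ are iid with a distribution not depending on $N$, and $[\eps_{1,1},\ldots,\eps_{1,T-1}]$ and $[\eps_{1,2},\ldots,\eps_{1,T}]$ have the same finite mixed moments up to order $2d$.
\end{assump}

For $d=1$, this is the setting of \citet{PP2016}. The \emph{null hypothesis} and the \emph{alternative} are
\[
H_0:\,\tau=T\qquad\mbox{and}\qquad H_1:\,\tau<T,\ \delta\neq0.
\]
We work with the differences
\[
D_t:=Y_{t+1}-Y_t=\delta\,\mathcal{I}\{t=\tau\}+e_t,\qquad e_t:=\eps_{t+1}-\eps_t,\qquad t=1,\ldots,T-1.
\]
When it exists, the covariance matrix of $e_t$ is denoted by $\bSigma$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$, and $\|\cdot\|_\F$.

\section{Test Statistics and Main Results}\label{sec:results}
A \emph{polynomial gauge} is a function
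\[
W(x)=\sup_j|P_j(x)|^{1/p_j}\in[0,\infty],
\]
where $\{P_j\}$ is a finite or countable family of real polynomials and $p_j\geq1$ are integers with $\deg P_j\leq p_j$. A gauge on $\R^{wN}$ is said to have \emph{width} $w$. Throughout, $w\in\{1,2\}$ and $T\geq2w+1$. The associated \emph{ratio statistic} is
\[
\Rat{W}=\frac{\max_{t=1,\ldots,T-w}W_t}{\min\{W_1,W_{T-w}\}},\qquad W_t:=W(D_t,\ldots,D_{t+w-1}),
\]
with $0/0=\infty/\infty=0$. The two terms in the denominator use disjoint sets of differences, so at least one of them is unaffected by the change. At level $\alpha\in(0,1)$, we reject $H_0$ when $\Rat{W}$ exceeds
\[
q:=\frac{16}{\alpha}\log\frac{2T}{\alpha}.
\]

Let $E_d$ consist of $1$ and all positive even integers not exceeding $d$. The main examples are the \emph{power sum gauges}
\[
S_1(x)=\frac{1}{\sqrt N}\Big|\sum_{i=1}^Nx_i\Big|,\qquad
S_d(x,y)=\sup_{p\in E_d}\left|\frac{\sum_{i=1}^N(x_i^p-y_i^p)}{\sqrt{N\,p!}}\right|^{1/p},\quad d=2,4,\ldots,\infty,
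\]
and the \emph{quadratic gauge} $Q(x,y)=\big|\|x\|^2-\|y\|^2\big|^{1/2}$. The gauge $S_1$ has width one and the others have width two. Combining several powers is an established way of adapting to sparsity, see \citet{XLWP2016}, \citet{ZWS2022}, and \citet{KP2023}. Here the powers are combined \emph{before} the ratio is taken, and no correction for their number is needed.

\begin{theorem}[Under Null]\label{thm:null}
Suppose that $H_0$ holds.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass:dep}, $\prob[\Rat{W}>q]\leq\alpha$ for every $N$ and every polynomial gauge $W$.
\item Under Assumption~\ref{ass:iid} with $d<\infty$, $\limsup_{N\to\infty}\prob[\Rat{S_d}>q]\leq\alpha$.
\end{enumerate}
\end{theorem}

Neither a variance nor a correlation has to be estimated. Under the alternative, the size of the change is measured by
\[
\Theta_d(\delta):=\max_{p\in E_d}\left|\frac{\sum_{i=1}^N\delta_i^p}{\sqrt{N\,p!}}\right|^{1/p}.
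\]
The maximum exists also for $d=\infty$, because the terms tend to zero as $p\to\infty$.

\begin{theorem}[Under Alternative]\label{thm:alt}
Suppose that $H_1$ holds, with any $\tau\in\{1,\ldots,T-1\}$.
\begin{enumerate}[(i)]
\item Let the errors either form a centered Gaussian array that is stationary in time, or satisfy Assumption~\ref{ass:iid}. Put $\nu=2\|\bSigma\|_\op^{1/2}$ in the first case and $\nu=\sup_{1\leq j\leq d}(\E e_{1,1}^{2j}/j!)^{1/(2j)}$ in the second. Then, for every $N$,
\[
\prob\big[\Rat{S_d}\leq q\big]\leq\frac{10\,q\,\nu}{\Theta_d(\delta)}.
\]
\item For every centered Gaussian array that is stationary in time,
\[
\prob\big[\Rat{Q}\leq q\big]\leq\frac{10\,q\,\|\bSigma\|_\F^{1/2}}{\|\delta\|}.
\]
\end{enumerate}
\end{theorem}

Condition~\eqref{old} reads $\Theta_1(\delta)\to\infty$. The case $d=1$ therefore gives a consistent ratio test under the assumptions of \citet{PP2016}, without the restriction on $\tau$. For $d\geq2$, it is also enough that $\|\delta\|^2/\sqrt N\to\infty$, whatever the signs of the breaks.

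For $d=\infty$, suppose that $m$ of the breaks are nonzero. H\"older's inequality and $p!\leq p^p$ give $\Theta_\infty^2(\delta)\geq\|\delta\|^2/\{mp\,(N/m^2)^{1/p}\}$ for all even $p$. Take $p=2$ if $m\geq\sqrt N$, and otherwise the smallest even $p\geq\log(\mathrm{e}N/m^2)$. This yields
\[
\Theta_\infty^2(\delta)\geq\frac{\|\delta\|^2}{3\mathrm{e}\,\varrho(N,m)},\qquad
\varrho(N,m):=\begin{cases}\sqrt N,&m\geq\sqrt N,\\ m\log(\mathrm{e}N/m^2),&m<\sqrt N.\end{cases}
\]
For fixed $T$ and iid standard normal errors, $\varrho(N,m)$ is the minimax rate for $\|\delta\|^2$ \citep{CCT2017,LGS2021}. The single statistic $\Rat{S_\infty}$ attains it for all $m$ and all stationary Gaussian errors with bounded $\|\bSigma\|_\op$. Its level is guaranteed whether or not that norm is bounded.

Similarly, for fixed $T$ and serially independent Gaussian errors with a \emph{known} covariance, the minimax rate for $\|\delta\|^2$ is $\|\bSigma\|_\F$ \citep[Theorem~7]{LGS2021}. Corollary~9 of that paper attains it for an unknown covariance if $N=\mathcal{O}(T)$ and $\sqrt N\|\bSigma\|_\op=\mathcal{O}(\|\bSigma\|_\F)$. For fixed $T\geq5$, part~(ii) removes both conditions as well as serial independence.

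The functional $\Theta_\infty$ describes the difficulty of each individual $\delta$, and not only of the worst one in a class. For iid Gaussian panels with a positive definite $T\times T$ covariance matrix $\bLambda$, put
\[
\sigma_*:=(u_\tau^\top\bLambda^{-1}u_\tau)^{-1/2},\qquad u_\tau:=[\mathcal{I}\{t>\tau\}]_{t=1}^T .
\]

\begin{theorem}[Sharpness]\label{thm:sharp}
Let the panel errors be iid $\Nor(0,\bLambda)$, $\mu=0$, and $\tau<T$. Every test $\psi$ that is invariant under permutations of the panels satisfies, for all $N$ and $\delta$,
\[
|\E_\delta\psi-\E_0\psi|\leq2\,\Theta_\infty(\delta)/\sigma_* .
\]
\end{theorem}

The test $\psi$ may use $\tau$, $\bLambda$, and the unordered values of the breaks. Thus, for fixed $T\geq5$ and fixed Toeplitz $\bLambda$, the test based on $S_\infty$ is consistent if $\Theta_\infty(\delta)\to\infty$, whereas all label-invariant tests are asymptotically powerless if $\Theta_\infty(\delta)\to0$.

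\section{Cost of the Unknown Covariance Structure}\label{sec:cost}
Panel labels may be informative, for instance when the breaks are confined to a region or vary smoothly with a covariate. We now compete with an arbitrary test. Consider an oracle who knows that the panel errors are iid $\Nor(0,\bLambda)$, and who knows $\bLambda$, $\mu$, and the only possible change point $\tau$. The variables
\[
Z_i=\sigma_*u_\tau^\top\bLambda^{-1}[Y_{i,1}-\mu_i,\ldots,Y_{i,T}-\mu_i]^\top
\]
are sufficient for $\delta$, and $Z\sim\Nor(\theta,\bI_N)$ with $\theta=\delta/\sigma_*$. Any test of the oracle is therefore equivalent to a measurable $\phi:\R^N\to[0,1]$ with power function
\[
\beta(\theta):=\E\phi(\theta+g),\qquad g\sim\Nor(0,\bI_N).
\]

We turn $\phi$ into a gauge by means of its Hermite expansion. Such expansions are familiar from the low-degree analysis of Gaussian testing problems \citep{KWB2019}. With $\Delta$ the Laplacian, $k\in\{0,1,\ldots\}^N$ a multi-index, and $v\geq0$, let
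\[
H_k(x;v):=\sum_{j\geq0}\frac{(-v/2)^j}{j!}\Delta^jx^k,\qquad
f_p(x;v):=\sum_{|k|=p}\frac{\E[\phi(g)H_k(g;1)]}{k!}\,H_k(x;v).
\]
The $H_k(\cdot;v)$ are the Hermite polynomials for variance $v$. If $T\geq5$, the variance is taken from a neighboring difference:
\[
W_\phi(x,y):=\sup_{p\geq1}\max\big\{|f_p(x;\|y\|^2/N)|,\,|f_p(y;\|x\|^2/N)|\big\}^{1/p}.
\]
If $T\in\{3,4\}$, we use $W_\phi(x):=\sup_{p\geq1}|f_p(x;0)|^{1/p}$. In both cases the $p$-th polynomials are homogeneous of degree $p$. Hence $\Rat{W_\phi}$ is scale invariant, and Theorem~\ref{thm:null}(i) gives its level under arbitrary dependence.

\begin{theorem}[Conversion of Tests]\label{thm:conv}
Let $\kappa=1$ for $T\geq5$ and $\kappa=N^{1/4}$ for $T\in\{3,4\}$. Suppose that each $e_t$ has the distribution $\Nor(0,s^2\bI_N)$ for some unknown $s>0$, with arbitrary dependence over time. Then, for every $\phi$, $N$, $\tau<T$, $\theta\in\R^N$, and $\lambda>0$, under the break $\delta=\lambda s\theta$,
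\[
\prob\big[\Rat{W_\phi}\leq q\big]\leq\frac{30\,q\,\kappa}{\lambda\,|\beta(\theta)-\beta(0)|}.
\]
\end{theorem}

Suppose that $T\geq5$, that $\bLambda$ is Toeplitz, and that the power of the oracle at some break exceeds its size by $\eta$. The ratio test then has power at least $1-\gamma$ once that break is multiplied by $30qs/(\eta\gamma\sigma_*)$ or more. This factor does not depend on $N$, on $\phi$, or on the break. For serially independent errors, $s/\sigma_*=\sqrt{2(T-\tau)}$. Consequently, all detection rates for a standard normal mean vector, including adaptive ones, are attained up to a constant by tests that keep their level under Assumption~\ref{ass:dep}. If $\bSigma$ is proportional to a known nonsingular matrix other than $\bI_N$, the theorem applies to the whitened data.

For shorter panels the loss is unavoidable, even if the level is required only in the presence of one Gaussian factor.

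\begin{theorem}[Three or Four Observations]\label{thm:short}
Let $T\in\{3,4\}$ and $\eta\in(0,1)$. There is $c>0$, depending only on $\eta$, such that the following holds for every $N$. Let a test have level $\alpha$ for all $\mu$ and all errors $\eps_{i,t}=\xi_{i,t}+\ell_iF_t$, where the $\xi_{i,t}$ are iid $\Nor(0,1)$, $\ell\in\R^N$, and $\{F_t\}$ is an independent centered stationary Gaussian sequence. Consider the alternatives with $\tau=2$, arbitrary $\mu$, $\|\delta\|^2\geq cN$, and iid $\Nor(0,\bLambda)$ panel errors, where $\bLambda$ is Toeplitz and $\|\bLambda-\bI_T\|_\op\leq\eta$. The infimum of the power over these alternatives is at most $(2+\eta)\alpha$.
\end{theorem}

The chi-square test of the oracle detects breaks with $\|\delta\|$ of order $N^{1/4}$. By Theorem~\ref{thm:short}, a robust test with $\alpha<1/2$ needs the order $N^{1/2}$. The factor $\kappa$ in Theorem~\ref{thm:conv} thus has the smallest possible order for every $T\geq3$.

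\section{Conclusions}\label{sec:concl}
Polynomial ratio statistics provide tests for a common change in short panels whose level does not depend on the serial or cross-sectional correlations. The power sum statistic replaces condition~\eqref{old} by $\Theta_\infty(\delta)\to\infty$ and covers every position of the change point. For $T\geq5$, protection against arbitrary dependence costs only a constant factor in the size of the break, relative to any test for independent Gaussian panels. For $T=3$ and $T=4$, the worst-case cost is of order $N^{1/4}$.

\subsection{Discussion}
The critical value is conservative, being about $1700$ for $\alpha=5\%$ and $T=5$. The results determine the order of the detectable changes, and no claim about power in moderate samples is made. The best constants, and their dependence on $\alpha$ and $T$, remain open. Errors that are non-stationary in time, as allowed by \citet{MPP2020}, are not covered. They cannot be admitted freely together with arbitrary dependence between panels, since a factor that is switched on at time $\tau$ is itself a break.

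\appendix
\section{Proofs}
Three published inequalities are used.
\begin{enumerate}[(A)]
\item \emph{Remez inequality} \citep[see][]{NSV2003}. If $P$ is a real polynomial of degree at most $p$, $J$ is a bounded interval, and $B\subset J$ has Lebesgue measure $|B|>0$, then $\sup_J|P|\leq(4|J|/|B|)^p\sup_B|P|$.
\item \emph{Geometric Kannan--Lov\'asz--Simonovits lemma} \citep{NSV2003}. Let $\Pi$ be a probability measure with a log-concave density on a convex body $K$, let $A\subset K$ be closed, and let $a>1$. Let $A_a$ be the set of $x\in A$ such that $|J\setminus A|\leq|J|/a$ for every segment $J$ with $x\in J\subset K$. Then $\Pi(A_a)\leq\Pi(A)^a$.
\item \emph{Permanent inequality} \citep{CLL2006}. The permanent of an $N\times N$ matrix with columns $c_1,\ldots,c_N$ is at most $N!\,N^{-N/2}\prod_j\|c_j\|$ in absolute value.
\end{enumerate}

The next lemma is the argument of \citet{NSV2003} applied to a family of polynomials. For vector-valued polynomials, see also \citet{CW2001} and \citet{Fra2009}.

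\begin{lemma}\label{lem:gauge}
Let $X$ be a log-concave random vector and $W$ a polynomial gauge. There is $u\in[0,\infty]$ such that
\[
\prob[W(X)<u]\leq\frac{\alpha}{4}\qquad\mbox{and}\qquad\prob[W(X)>qu]\leq\frac{\alpha}{2T}.
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{dilation}
\prob[W(X)>4au]\leq\prob[W(X)>u]^a,\qquad a>1,\ 0\leq u<\infty.
\end{equation}
We work in the affine hull of the support of $X$, the case of a single point being trivial. Let $W^{(n)}$ be the continuous gauge formed by the first $n$ polynomials. Fix $u'>u$ and a convex body $K$ in the interior of the support, and put $A=K\cap\{W^{(n)}\geq u'\}$.

Suppose that $x\in K$, $W^{(n)}(x)\geq4au'$, and $x\in J\subset K$. On $J\setminus A$ we have $|P_j|\leq(u')^{p_j}$ for all $j\leq n$. If $|J\setminus A|>0$, then (A) gives
\[
4au'\leq W^{(n)}(x)\leq4u'|J|/|J\setminus A|.
\]
Hence $x\in A_a$. Apply (B) to the law of $X$ conditioned on $K$, and let $K$ increase to the interior of the support. We obtain
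\[
\prob[W^{(n)}(X)\geq4au']\leq\prob[W^{(n)}(X)\geq u']^a\leq\prob[W(X)>u]^a.
\]
Letting $u'\downarrow u$ and $n\to\infty$ proves~\eqref{dilation}.

Now take $u=\inf\{y\geq0:\prob[W(X)\leq y]\geq\alpha/4\}$, so that the first claim holds. The second is trivial if $u=\infty$. Otherwise, \eqref{dilation} with $a=q/4$ gives
\[
\prob[W(X)>qu]\leq(1-\alpha/4)^{q/4}\leq\mathrm{e}^{-\alpha q/16}=\frac{\alpha}{2T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
For every $u\in[0,\infty]$,
\begin{equation}\label{union}
\prob[\Rat{W}>q]\leq\prob[W_1<u]+\prob[W_{T-w}<u]+\sum_{t=1}^{T-w}\prob[W_t>qu].
\end{equation}

(i) We argue conditionally on the random element of Assumption~\ref{ass:dep}. Under $H_0$, the vectors $[D_t,\ldots,D_{t+w-1}]$ have a common distribution. It is log-concave, being a linear image of a log-concave distribution. With $u$ from Lemma~\ref{lem:gauge}, the right-hand side of~\eqref{union} is at most $\alpha$.

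(ii) Write $W_t=\max_{p\in E_d}|V_{p,t}|^{1/p}$, where
\begin{equation}\label{V}
V_{p,t}:=\frac{1}{\sqrt{N\,p!}}\sum_{i=1}^N(e_{i,t}^p-e_{i,t+1}^p)
\end{equation}
and the terms $e_{i,t+1}$ are omitted if $d=1$. The summands are iid, centered, and square integrable. By the multivariate CLT, $[V_{p,t}]_{p\in E_d}$ converges in distribution to a centered normal vector $X$, whose covariance does not depend on $t$ by Assumption~\ref{ass:iid}.

If this covariance is zero, all $W_t$ vanish almost surely and the test does not reject. Otherwise each $W_t$ converges in distribution to $\max_p|X_p|^{1/p}$, which has no atoms. This limit is a polynomial gauge of $X$, because a linear polynomial has degree at most $p$. Take the corresponding $u$ from Lemma~\ref{lem:gauge} and let $N\to\infty$ in~\eqref{union}.
\end{proof}

In the next two proofs, $t_0\in\{1,T-w\}$ is chosen so that $W_{t_0}$ does not involve $D_\tau$. For any $K>0$, the test rejects on the event
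\begin{equation}\label{event}
\{\max\nolimits_tW_t>qK\}\cap\{W_{t_0}\leq K\}.
\end{equation}
We also note that $q>16\log6>28$.

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
(i) We first check that, in both cases,
\begin{equation}\label{varbound}
\Var\sum_{i=1}^Nb_ie_{i,t}^j\leq\nu^{2j}j!\,\|b\|^2,\qquad b\in\R^N,\ 1\leq j\leq d.
\end{equation}
Under Assumption~\ref{ass:iid}, this follows from independence. In the Gaussian case, the Gaussian Poincar\'e inequality bounds the left-hand side by
\[
\|\bSigma\|_\op\,j^2\sum_ib_i^2\,\E e_{i,t}^{2j-2}\leq\|\bSigma\|_\op^j\,j^2\,2^{j-1}(j-1)!\,\|b\|^2\leq4^j\|\bSigma\|_\op^j\,j!\,\|b\|^2 .
\]
Moreover, for odd $j\leq d$, the moment $\E e_{i,t}^j$ does not depend on $i$ and is at most $\nu^j\sqrt{j!}$ in absolute value. The variables~\eqref{V} are centered by stationarity, so \eqref{varbound} gives $\E|V_{p,t}|\leq2\nu^p$.

Write $\Theta=\Theta_d(\delta)$ and $r=\nu/\Theta$. We may assume that $\Theta>0$ and $10qr<1$. Take $K=\Theta/(2q)$. By Markov's inequality,
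\begin{equation}\label{den}
\prob[W_{t_0}>K]\leq\sum_{p\geq1}2(2qr)^p\leq5qr.
\end{equation}

For the numerator, let $p$ attain the maximum in $\Theta$, and suppose first that $p$ is even. For real $x$ and $h$, the binomial theorem around $x+h$ and convexity give
\[
(x+2h)^p+x^p\geq2(x+h)^p+2h^p\geq2x^p+2px^{p-1}h+2h^p.
\]
Use this with $x=e_{i,\tau}$ and $h=\delta_i/2$, and sum over $i$. For a window $t$ that contains $D_\tau$, we get
\begin{equation}\label{num}
W_t^p\geq2^{1-p}\Theta^p-|V_{p,t}|-|B_p|,\qquad B_p:=\frac{p}{\sqrt{N\,p!}}\sum_{i=1}^N\delta_ie_{i,\tau}^{p-1}.
\end{equation}
We have $|\sum_i\delta_i|\leq\sqrt N\Theta$ and $\|\delta\|^2\leq\sqrt{2N}\Theta^2$. Bounding the squared mean and the variance of $B_p$ therefore gives
\[
\E B_p^2\leq p\,\nu^{2p-2}\,\frac{(\sum_i\delta_i)^2+\|\delta\|^2}{N}\leq3p\,\nu^{2p-2}\Theta^2.
\]
If $p=1$, then \eqref{num} holds with $B_1:=0$ by the triangle inequality. In either case, since $r\leq1/4$,
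\begin{align*}
\prob[W_t\leq\Theta/2]&\leq\prob\big[|V_{p,t}|+|B_p|\geq2^{-p}\Theta^p\big]\\
&\leq2(2r)^p+4r\sqrt{3p}\,(2r)^{p-2}\,\mathcal{I}\{p\geq2\}\leq4r+4\sqrt6\,r\leq14r.
\end{align*}
Together with~\eqref{den}, the event~\eqref{event} fails with probability at most $14r+5qr\leq10qr$.

(ii) Put $r=\|\bSigma\|_\F^{1/2}/\|\delta\|$, assume again that $10qr<1$, and take $K=\|\delta\|/(2q)$. The variables $V_t=\|e_t\|^2-\|e_{t+1}\|^2$ are centered and $\Var\|e_t\|^2=2\|\bSigma\|_\F^2$. Hence $\E|V_t|\leq3\|\bSigma\|_\F$ and $\prob[W_{t_0}>K]\leq12q^2r^2$.

For a window containing $D_\tau$, we have $W_t^2\geq\|\delta\|^2-|V_t|-2|\delta^\top e_\tau|$ and $\E|\delta^\top e_\tau|\leq r\|\delta\|^2$. Thus $\prob[W_t\leq\|\delta\|/2]\leq\frac43(3r^2+2r)$. The two bounds add up to at most $10qr$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\phi:\R^N\to[0,1]$ be measurable and $g\sim\Nor(0,\bI_N)$. Then $\sum_{p\geq1}\E f_p^2(g;1)\leq1/4$. For all $x\in\R^N$, $z>0$, and $v\geq0$ with $z^2v<1$,
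\begin{equation}\label{mehler}
\E\phi\big(zx+\sqrt{1-z^2v}\,g\big)=\beta(0)+\sum_{p\geq1}z^pf_p(x;v).
\end{equation}
Furthermore, for all $h>0$ and $p\geq1$,
\begin{equation}\label{stable}
\E\sup_{v:\,\sqrt N|v-1|\leq h^2}f_p^2(g;v)\leq\frac14(1+h)^{2p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\cdot\|_2$ be the $L^2$ norm under $\Nor(0,\bI_N)$. The polynomials $H_k(\cdot;1)$ form an orthogonal basis with squared norms $k!$. The $f_p(\cdot;1)$ are thus the orthogonal components of $\phi$, and the first claim follows from $\Var\phi(g)\leq1/4$.

Identity~\eqref{mehler} is a form of Mehler's formula. For a polynomial $P$ and $a\geq0$, we have $\E P(y+\sqrt a\,g)=\mathrm{e}^{a\Delta/2}P(y)$, while $H_k(x;v)=\mathrm{e}^{-v\Delta/2}x^k$. Therefore
\[
\E H_k\big(zx+\sqrt{1-z^2v}\,g;1\big)=H_k(zx;z^2v)=z^{|k|}H_k(x;v).
\]
The density of $\Nor(zx,(1-z^2v)\bI_N)$ with respect to $\Nor(0,\bI_N)$ is square integrable, and the last display gives its inner products with the basis. Parseval's identity for this density and $\phi$ is~\eqref{mehler}.

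For~\eqref{stable}, let $P$ be a linear combination of the $H_k(\cdot;1)$ with $|k|=p$. Differentiation in $x_i$ multiplies $H_k$ by $k_i$ and lowers $k_i$ by one, so $\sum_i\|\partial_iP\|_2^2=p\|P\|_2^2$. Using this twice,
\[
\|\Delta P\|_2^2\leq N\sum_i\|\partial_i^2P\|_2^2\leq N\sum_{i,l}\|\partial_i\partial_lP\|_2^2=Np(p-1)\|P\|_2^2 .
\]
By iteration and $(2j)!\leq4^j(j!)^2$,
\[
\|\Delta^jf_p(\cdot;1)\|_2\leq\frac12N^{j/2}\sqrt{\frac{p!}{(p-2j)!}}\leq\frac12N^{j/2}\,2^jj!\binom{p}{2j}^{1/2},\qquad 2j\leq p.
\]
Finally, $f_p(\cdot;v)=\sum_j\frac{(1-v)^j}{2^jj!}\Delta^jf_p(\cdot;1)$. By Minkowski's inequality, the $L^2$ norm of $\sup_v|f_p(g;v)|$ is at most $\frac12\sum_jh^{2j}\binom{p}{2j}^{1/2}\leq\frac12(1+h)^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By scale invariance, let $s=1$. Put
\[
\eta=|\beta(\theta)-\beta(0)|\leq1,\qquad L=\frac{\eta\lambda}{q\kappa},\qquad h=\kappa L^{1/3},\qquad K=\frac{\eta\lambda}{3q}=\frac{\kappa L}{3}.
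\]
The claimed bound is $30/L$, so we may assume that $L>30$. Then
\begin{equation}\label{constants}
h\geq1,\qquad\frac{h^2}{\lambda^2}=\frac{\eta^2}{q^2L^{4/3}}\leq\frac\eta4,\qquad\frac{(1+h)^2}{K^2}\leq36L^{-4/3}\leq\frac49 .
\end{equation}

Call a value $v\geq0$ \emph{admissible} if $\sqrt N|v-1|\leq h^2$. For $T\in\{3,4\}$, the gauge uses only $v=0$, which is admissible because $h^2\geq\sqrt N$. For $T\geq5$, we need three values of the form $\|e_t\|^2/N$: two from the window $t_0$ and one from a neighbor of $\tau$. Each has mean $1$ and variance $2/N$. By Chebyshev's inequality, all three are admissible except with probability $6/h^4=6L^{-4/3}$. The bounds below are uniform over admissible $v$, so the dependence over time plays no role.

\emph{Denominator.} The window $t_0$ contains at most two vectors $e_t$. By~\eqref{stable} and~\eqref{constants}, the probability that $|f_p(e_t;v)|>K^p$ for one of them, some $p$, and some admissible $v$ is at most
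\[
2\cdot\frac14\sum_{p\geq1}\big(36L^{-4/3}\big)^p\leq33L^{-4/3}.
\]
Outside the exceptional events so far, $W_{t_0}\leq K$.

\emph{Numerator.} An admissible $v$ satisfies $v/\lambda^2\leq2h^2/\lambda^2\leq1/2$. We may therefore apply~\eqref{mehler} with $x=D_\tau=\lambda\theta+e_\tau$ and $z=1/\lambda$:
\begin{equation}\label{M}
M(v):=\E_g\,\phi\Big(\theta+\frac{e_\tau}{\lambda}+\sqrt{1-\frac{v}{\lambda^2}}\,g\Big)=\beta(0)+\sum_{p\geq1}\lambda^{-p}f_p(D_\tau;v),
\end{equation}
where $\E_g$ integrates over an independent $g$ only.

Next, apply Lemma~\ref{lem:hermite} to $\phi(\theta+\cdot)$, with components $\tilde f_p$. It gives $M(1)=\beta(\theta)+\sum_{p\geq1}\lambda^{-p}\tilde f_p(e_\tau;1)$, and orthogonality yields $\E\{M(1)-\beta(\theta)\}^2\leq1/(4\lambda^2)$. Hence $|M(1)-\beta(\theta)|<\eta/4$ except with probability $4/(\eta\lambda)^2\leq L^{-4/3}$.

For $a,b\in[1/2,1]$, the Kullback--Leibler divergence between $\Nor(0,a\bI_N)$ and $\Nor(0,b\bI_N)$ is
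\[
\frac N2\Big(\frac ab-1-\log\frac ab\Big)\leq\frac{N(a-b)^2}{2ab}\leq2N(a-b)^2.
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt N|a-b|$. Thus, for all admissible $v$,
\[
|M(v)-M(1)|\leq\sqrt N|v-1|/\lambda^2\leq\eta/4.
\]
Outside the exceptional events, we conclude that $|M(v)-\beta(0)|>\eta/2$ for the value $v$ that the gauge pairs with $D_\tau$. If $\max_tW_t\leq\eta\lambda/3$ held, then \eqref{M} would give $|M(v)-\beta(0)|\leq\sum_{p\geq1}(\eta/3)^p\leq\eta/2$, a contradiction. Hence $\max_tW_t>\eta\lambda/3=qK$.

Altogether, the event~\eqref{event} fails with probability at most $40L^{-4/3}\leq30/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use the classical second moment method. Put $\theta=\delta/\sigma_*$ and $\Theta=\Theta_\infty(\theta)=\Theta_\infty(\delta)/\sigma_*$. We may assume that $\Theta\leq1/2$. Let $\mathcal{L}$ be the likelihood ratio with respect to $H_0$, averaged over all permutations of $\delta$. By invariance and the Cauchy--Schwarz inequality,
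\[
|\E_\delta\psi-\E_0\psi|=|\E_0(\psi-\tfrac12)(\mathcal{L}-1)|\leq\tfrac12(\E_0\mathcal{L}^2-1)^{1/2}.
\]
The likelihood ratios of two breaks $\delta$ and $\delta'$ have inner product $\exp(\delta^\top\delta'/\sigma_*^2)$ under $H_0$. Hence $N!\,\E_0\mathcal{L}^2$ is the permanent of $[\exp(\theta_i\theta_j)]_{i,j}$. By (C) and the inequality of arithmetic and geometric means,
\[
\E_0\mathcal{L}^2\leq\Big(\frac1{N^2}\sum_{i,j}\mathrm{e}^{2\theta_i\theta_j}\Big)^{N/2}
=\Big(1+\frac1N\sum_{p\geq1}2^p\,\frac{(\sum_i\theta_i^p)^2}{N\,p!}\Big)^{N/2}.
\]
For $p\in E_\infty$, the last fraction is at most $\Theta^{2p}$. For odd $p\geq3$,
\[
\Big(\sum_i\theta_i^p\Big)^2\leq\sum_i\theta_i^{p-1}\sum_i\theta_i^{p+1}\leq N\,p!\sqrt{\frac{p+1}{p}}\,\Theta^{2p}\leq\frac54N\,p!\,\Theta^{2p}.
\]
Consequently, $\E_0\mathcal{L}^2\leq(1+5\Theta^2/N)^{N/2}\leq\mathrm{e}^{5\Theta^2/2}\leq1+4\Theta^2$, which proves the claim.
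\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Let $\psi$ be the test and $\pi$ the infimum of its power, for a constant $c$ specified below.

\emph{Reduction to differences.} This is the usual Hunt--Stein argument. Write $D=[D_1,\ldots,D_{T-1}]$, and let $\psi_n(D)$ be the average of $\psi$ over the arrays with differences $D$ and first column drawn from $\Nor(0,n\bI_N)$. The total variation distance between $\Nor(x,n\bI_N)$ and $\Nor(0,n\bI_N)$ tends to zero for each $x$. Hence, in each fixed model, $\E\psi_n(D)$ differs by $o(1)$ from the rejection probability of $\psi$ averaged over $\mu\sim\Nor(0,n\bI_N)$. In all models of the theorem, $D$ has a Lebesgue density. A weak-$*$ limit point of $\{\psi_n\}$ in $L^\infty$ thus has level $\alpha$ and power at least $\pi$. We may therefore assume that $\psi=\psi(D)$.

\emph{A mixture of null models.} For iid standard normal $z_0,z_1,z_2$ and $R>0$, the sequence
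\[
F_t=Rz_0\cos(t/R)+Rz_1\sin(t/R)+\tfrac12z_2(-1)^t
\]
is stationary and Gaussian. As $R\to\infty$, its differences converge to $f=[a,b,a]^\top$, where $a=z_1+z_2$ and $b=z_1-z_2$ are iid. For $T=3$, the last coordinate is deleted here and below.

Let $\Xi$ be the array of differences of $\{\xi_{i,t}\}$ and $\bm\Gamma$ the nonsingular covariance matrix of its rows. The map $x\mapsto\E\psi(\Xi+x)$ is bounded and continuous, so $\E\psi(\Xi+\ell f^\top)\leq\alpha$ for every $\ell$. The same bound holds for independent random loadings $\ell\sim\Nor(0,\vartheta\bI_N)$, with any $\vartheta>0$.

\emph{The same mixture seen as an alternative.} We now condition on $(a,b)$ instead of $\ell$. The rows of $\Xi+\ell f^\top$ are then iid centered normal with covariance matrix
\[
\bm\Gamma+\vartheta ff^\top=\underbrace{\bm\Gamma+\vartheta\begin{bmatrix}a^2&ab&a^2\\ab&a^2&ab\\a^2&ab&a^2\end{bmatrix}}_{=:\bm\Gamma'}+\vartheta(b^2-a^2)\begin{bmatrix}0&0&0\\0&1&0\\0&0&0\end{bmatrix},
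\]
where $\bm\Gamma'$ is Toeplitz. Let $G=\{b^2-a^2\geq1/C,\ a^2+b^2\leq C\}$. Since $\prob[G]\to1/2$ as $C\to\infty$, we can fix $C>\mathrm{e}$ such that
\[
\prob[G]\big(1-\sqrt{\mathrm{e}/C}\big)\geq1/(2+\eta).
\]

Differencing maps autocovariances $\Lambda_0,\ldots,\Lambda_{T-1}$ to $2\Lambda_j-\Lambda_{|j-1|}-\Lambda_{j+1}$, $j=0,\ldots,T-2$. This linear map is onto, as one can solve successively for $\Lambda_1,\ldots,\Lambda_{T-1}$, and it sends $\bI_T$ to $\bm\Gamma$. We can therefore fix $\vartheta>0$, depending only on $\eta$, such that on $G$ the matrix $\bm\Gamma'$ comes from a Toeplitz $\bLambda$ with $\|\bLambda-\bI_T\|_\op\leq\eta$.

Given $(a,b)\in G$, the array $\Xi+\ell f^\top$ is thus distributed as $D$ in model~\eqref{model} with $\tau=2$, iid $\Nor(0,\bLambda)$ panel errors, and an independent break $\delta=\sqrt{\vartheta(b^2-a^2)}\,g$, where $g\sim\Nor(0,\bI_N)$. Chernoff's bound gives
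\[
\prob[\|g\|^2<N/C]\leq(C^{-1}\mathrm{e}^{1-1/C})^{N/2}\leq\sqrt{\mathrm{e}/C}.
\]
Put $c=\vartheta/C^2$. On $G\cap\{\|g\|^2\geq N/C\}$ we have $\|\delta\|^2\geq cN$, and so
\[
\alpha\geq\E\psi(\Xi+\ell f^\top)\geq\pi\,\prob[G]\big(1-\sqrt{\mathrm{e}/C}\big)\geq\frac{\pi}{2+\eta}.\qedhere
\]
\end{proof}

\end{document}
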